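# Limits of consistent inverse optimal control beyond weak Feller kernels under noisy observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal control (IOC) looks for a cost under which an expert's behaviour is optimal. Wang, Ringh and Zhang recently studied its consistency under observation noise when the transition kernel is weak Feller. We determine how far this assumption can be relaxed. We consider discounted problems with compact state, action and parameter sets, continuous features, persistent excitation and additive noise of known law. For a Borel kernel $G$, consider all systems obtained by connecting $G$ with weak Feller components. They all admit a uniformly consistent estimator if and only if $G$ is weak Feller. They all admit a consistent estimator if and only if $G$ satisfies an $F_\sigma$ analogue of the Feller property, which for deterministic $G$ is piecewise continuity. The positive results hold for every noise law, and the lower bounds hold for every noise law with a density. For piecewise continuous dynamics and a convex parameter set, consistency is attained by convex optimization, although a single switch can make every estimator arbitrarily slow.

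## 1. Introduction

IOC recovers a cost function from demonstrations, so that the cost can be reused in controller design. Demonstrations are recorded by imperfect sensors, and a basic requirement on an estimator is that it converges in spite of the noise. The existing guarantees for nonlinear systems assume that the dynamics are continuous in some sense. This excludes relays, dry friction and impacts, which are common in the robotic applications of IOC.

Without observation noise, continuity is not needed for consistency (Remark 2.3). With noise, nearby states are hard to tell apart, while a discontinuity can give them very different futures. We ask which discontinuities this allows.

### 1.1 Related works

Occupation measure formulations of IOC were developed for polynomial systems in [3] and for Lipschitz models in [4]. Rates and a minimax lower bound for regularized inverse reinforcement learning are given in [5]. These works use exactly observed trajectories. For hybrid systems, occupation measures have been applied to the forward problem [6].

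The closest work is by Wang, Ringh and Zhang. In [2] the kernel is Lipschitz in total variation. In [1] it is only weak Feller, the observations are noisy, and consistency is stated as an iterated limit in the sample size and two polynomial degrees. We use the model and the residual of [1], and our convex program modifies theirs. Neither paper treats discontinuous kernels or gives lower bounds.

Topological obstructions to consistency go back to Le Cam and Schwartz [7]; see also Cover [8]. Dembo and Peres [9] showed that disjoint $F_\sigma$ hypotheses can be tested consistently, and [10] gives a recent converse. Our category argument and our elimination rule adapt these ideas. The construction of arbitrarily slow convergence is in the spirit of Devroye [11]. The new steps are to find the property of a kernel that governs IOC, to certify infinite-horizon suboptimality from finitely many marginals, and to turn any failure of that property into a control problem.

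### 1.2 The contributions

In the setting of Section 2, we prove the following.

- **Two exact boundaries.** Consistent estimation is possible for all systems driven by a kernel $G$ exactly when $G$ is $\sigma$-Feller (Definition 2.5). A convergence rate is possible for all of them exactly when $G$ is weak Feller. The lower bounds assume that the noise has a density (Theorem 5.5).
- **An algorithm for hybrid systems.** For piecewise continuous dynamics and any known noise law, we give an estimator that converges almost surely in a single limit. It solves convex programs when the parameter set is convex (Theorem 4.2).
- **Deterministic examples.** For a polynomial system with one switch, no estimator has a rate, and the unmodified program selects a wrong cost. For a system that is continuous almost everywhere, no estimator is consistent (Proposition 5.2).

*Notations:* $\mathcal P(S)$ is the set of probability measures on $S$ with the weak topology, and $\langle f,\mu\rangle=\int f\,d\mu$. A kernel $Q$ acts on measures by $Q\mu$ and on functions by $Q^*f$. A superscript $x$ denotes the state marginal. Subscripts $\pm$ denote positive and negative parts, both nonnegative. We write usc for upper semicontinuous. An $F_\sigma$ set is a countable union of closed sets.

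## 2. Problem formulation

Fix a discount factor $\alpha\in(0,1)$ and an integer $N\ge1$. A *system* consists of compact Euclidean sets $X$ and $A$, a Borel transition kernel $Q$, continuous features $\varphi$ on $X\times A$, and a compact parameter set $\Theta$. All of these are known. The costs are $\ell_\theta=\theta^\top\varphi$ with $\theta\in\Theta$. We normalize the cost through $\Theta$, in place of the integral constraint of [1], which does not by itself exclude $\theta=0$.

An *instance* consists of an unknown $\bar\theta\in\Theta$, an unknown initial law $\mu_{\rm init}$, and a stationary Borel policy $\bar\pi$ that is optimal for $\ell_{\bar\theta}$ from $\mu_{\rm init}$. Let $\mu_t$ be the law of $(x_t,a_t)$, let $\gamma=(1-\alpha)/(1-\alpha^N)$, and put

$$
\mu_\Sigma=\sum_{t\ge0}\alpha^t\mu_t,\qquad \mu^N=\gamma\sum_{t<N}\alpha^t\mu_t,\qquad \sigma=(\mu^N)^x,\qquad \sigma'=\gamma\sum_{t<N}\alpha^t\mu_{t+1}^x .
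$$

Note that $\sigma'=Q\mu^N$. Every instance is required to satisfy the next two assumptions, which follow [1].

**Assumption 2.1 (Persistent excitation).** $\mu_\Sigma^x\ll\sigma$. Since the policy is stationary, this also gives $\mu_\Sigma\ll\mu^N$.

**Assumption 2.2 (Observation noise).** The data are $M$ independent copies of $(y_t)_{t=0}^N$, where $y_t=(x_t,a_t)+v_t$. Each $v_t$ has a known law $\nu$ and is independent of $(x_t,a_t)$.

Fix $\beta\ge\max_\Theta\|\ell_\theta\|_\infty/(1-\alpha)$. For bounded universally measurable $V$, let $\psi_{\theta,V}=\ell_\theta+\alpha Q^*V-V$. If $\|V\|_\infty\le\beta$, then $|\psi_{\theta,V}|\le2\beta$. If $\lambda$ is the discounted occupation measure of any policy started from $\mu_{\rm init}$, telescoping gives

$$
\langle\psi_{\theta,V},\lambda\rangle=\langle\ell_\theta,\lambda\rangle-\langle V,\mu_{\rm init}\rangle. \tag{1}
$$

We use the following facts about the optimal value function $V_\theta$ [13, Ch. 9]. It is universally measurable, bounded by $\beta$, and the uniform limit of value iteration. It satisfies $\psi_{\theta,V_\theta}\ge0$ and $\langle V_\theta,\mu_{\rm init}\rangle=\inf_\lambda\langle\ell_\theta,\lambda\rangle$.

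The error of a parameter is measured by

$$
R(\theta)=\sup_\lambda\langle\ell_\theta,\mu_\Sigma-\lambda\rangle=\langle\ell_\theta,\mu_\Sigma\rangle-\langle V_\theta,\mu_{\rm init}\rangle, \tag{2}
$$

$$
L(\theta)=\inf_{\|V\|_\infty\le\beta}\Big[\langle\psi_{\theta,V},\mu^N\rangle-\inf_{X\times A}\psi_{\theta,V}\Big]. \tag{3}
$$

Here $R$ is the expert's suboptimality under $\ell_\theta$. In (3), subtracting $\inf\psi$ amounts to shifting $V$ by a constant so that $\psi\ge0$. Thus $L$ is the complementary slackness residual of [1], minimized over $V$.

Both functions are Lipschitz, with a constant independent of the instance. Taking $V=V_\theta$ gives $0\le L\le R$. By (1), $\langle\psi_{\theta,V},\mu_\Sigma\rangle\ge R(\theta)$ whenever $\psi_{\theta,V}\ge0$, with equality for $V_\theta$. Hence

$$
L=(1-\alpha)R\quad\text{if }\mu_t\text{ does not depend on }t. \tag{4}
$$

An estimator $\hat\theta_M\in\Theta$ is *consistent* if $L(\hat\theta_M)\to0$ in probability in every instance. It is *uniformly consistent* if $\mathbb E L(\hat\theta_M)\to0$ uniformly over instances. By compactness, $R(\hat\theta_M)\to0$ implies that $\hat\theta_M$ approaches the set of parameters for which the expert is optimal.

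**Remark 2.3 (The noiseless case).** The map $\theta\mapsto\psi_{\theta,V_\theta}$ is bounded and Lipschitz in the supremum norm. Without noise, one can minimize the empirical version of $\langle\psi_{\theta,V_\theta},\mu^N\rangle$ over an $M^{-1/2}$-net of $\Theta$. Hoeffding's inequality then gives $\mathbb EL=O(\sqrt{\log M/M})$ for every Borel kernel.

An individual system can have irregular dynamics that are irrelevant to its cost. We therefore study the class of systems that contain a given component. Let $G$ be a Borel kernel from a compact metric space $U$ to a compact metric space $O$.

**Definition 2.4.** A system is *driven by $G$* if its transitions have the form

$$
(z,u)\sim Q_{\rm in}(\cdot\mid x,a),\qquad o\sim G(\cdot\mid u),\qquad x^+\sim Q_{\rm out}(\cdot\mid z,o),
$$

where $z$ lies in a compact metric space and $Q_{\rm in},Q_{\rm out}$ are weak Feller.

In particular, every system is driven by its own kernel.

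**Definition 2.5.** $G$ is *$\sigma$-Feller* if, for every compact metric space $Z$, every closed $F\subset Z\times O$ and every real $h_0$, the set $\{(z,u):G(F_z\mid u)>h_0\}$ is $F_\sigma$. Here $F_z=\{o:(z,o)\in F\}$.

Weak Feller kernels are $\sigma$-Feller, because for them $G(F_z\mid u)$ is usc in $(z,u)$.

Call a map *piecewise continuous* if its domain is a countable union of closed sets on each of which it is continuous. This includes every map with finitely many continuous modes selected by strict or non-strict inequalities between continuous functions. The next statement is an elementary relative of the Jayne–Rogers theorem [12].

**Proposition 2.6.** A deterministic kernel $G(\cdot\mid u)=\delta_{g(u)}$ is $\sigma$-Feller if and only if $g$ is piecewise continuous.

*Proof.* If $G$ is $\sigma$-Feller, take $Z=O$ and let $F$ be the diagonal. Then the graph of $g$ is a countable union of compact sets, and each of them is the graph of a continuous map on a compact set. Conversely, if $g$ is continuous on closed sets $U_k$ covering $U$, then $\{(z,u):(z,g(u))\in F\}$ meets each $Z\times U_k$ in a closed set. ∎

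**Problem 2.7.** For which $G$ does every system driven by $G$ admit a consistent estimator? For which $G$ does every such system admit a uniformly consistent one?

## 3. The algorithm construction

### 3.1 Estimating the occupation measures

Let $m=(\mu_0,\dots,\mu_N)$. It lies in the compact space $\mathcal M=\mathcal P(X\times A)^{N+1}$, which we metrize by the maximum of the Wasserstein distances $W_1$. The formulas for $\mu^N,\sigma,\sigma'$ and $\mu_{\rm init}=\mu_0^x$ define continuous maps on all of $\mathcal M$. The first lemma estimates $m$ without assuming that the noise has moments.

**Lemma 3.1.** There are estimators $\hat m_M\in\mathcal M$ and deterministic $\epsilon_M\to0$ such that the event $E_M=\{\operatorname{dist}(\hat m_M,m)\le\epsilon_M\}$ has probability $1-O(M^{-3/2})$, uniformly over instances.

*Proof.* Write $\chi_\mu$ for the characteristic function of $\mu$. Let $(\omega_j)_{j\ge1}$ be dense in a ball around $0$ on which $|\chi_\nu|\ge1/2$, and set

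$$
d_\chi(\mu,\tilde\mu)=\sum_j2^{-j}|\chi_\mu(\omega_j)-\chi_{\tilde\mu}(\omega_j)|.
$$

Characteristic functions of compactly supported measures are analytic, so $d_\chi$ is a continuous metric on $\mathcal P(X\times A)$. By compactness, $\varpi(s)=\sup\{W_1(\mu,\tilde\mu):d_\chi(\mu,\tilde\mu)\le s\}$ tends to $0$ as $s\to0$.

Let $\hat\chi_{t,j}$ be the sample mean of $e^{i\omega_j^\top y_t}/\chi_\nu(\omega_j)$. It is unbiased for $\chi_{\mu_t}(\omega_j)$, and its summands are bounded by $2$. Let $\hat\mu_t$ be a measurable minimizer of

$$
\Delta_t(\mu)=\sum_j2^{-j}|\hat\chi_{t,j}-\chi_\mu(\omega_j)|.
$$

Then $d_\chi(\hat\mu_t,\mu_t)\le2\Delta_t(\mu_t)$. Minkowski's inequality gives $\mathbb E\Delta_t(\mu_t)^4=O(M^{-2})$, so $\Delta_t(\mu_t)>M^{-1/8}$ has probability $O(M^{-3/2})$. Take $\epsilon_M=\varpi(2M^{-1/8})$. ∎

By the Borel–Cantelli lemma, almost surely $E_M$ holds for all large $M$.

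### 3.2 Relaxing the Bellman inequality

**Assumption 3.2 (Piecewise Feller kernel).** There are Borel sub-probability kernels $Q_k\le Q$ such that $Q_k^*f$ is usc for every continuous $f\ge0$, and $e_k:=1-Q_k(X\mid\cdot)\to0$ pointwise.

A weak Feller kernel satisfies this with $Q_k=Q$. So does every system driven by a piecewise continuous map $g$. Indeed, take increasing closed sets $U_k$ that cover $U$ and on which $g$ is continuous, and let $Q_k$ keep only the transitions with $u\in U_k$. For continuous $f\ge0$, the function $\mathbb I[u\in U_k]\,(Q_{\rm out}^*f)(z,g(u))$ is usc, and $Q_{\rm in}^*$ preserves this property. In particular, the assumption covers $x^+=g(x,a,w)$ with i.i.d. compactly supported process noise $w$.

For $\|V\|_\infty\le\beta$, we assign the value $\beta$ to the discarded transitions:

$$
\psi^k_{\theta,V}=\ell_\theta-V+\alpha\beta-\alpha Q_k^*(\beta-V).
$$

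This function is affine in $(\theta,V)$ and bounded by $2\beta$. It is lower semicontinuous in $(x,a)$ when $V$ is continuous. Moreover,

$$
\psi_{\theta,V}\le\psi^k_{\theta,V}\le\psi_{\theta,V}+2\beta e_k. \tag{5}
$$

### 3.3 The complete algorithm

Let

$$
J(\theta,V)=\langle\psi_{\theta,V},\mu^N\rangle=\langle\ell_\theta-V,\mu^N\rangle+\alpha\langle V,\sigma'\rangle,
$$

and let $\hat J$ be the last expression evaluated at $\hat m_M$. This expression does not involve the discontinuous function $Q^*V$.

Let $\mathcal V_d$ be the set of polynomial functions on $X$ of degree at most $d$ with $\|V\|_\infty\le\beta$. It is compact and finite-dimensional, so its members have a common Lipschitz constant $\Lambda_d$. Choose $d_M\to\infty$ so slowly that $\Lambda_{d_M}\epsilon_M\to0$. Since $\varphi$ is continuous, there are deterministic $\epsilon'_M\to0$ such that

$$
\sup_{\Theta\times\mathcal V_{d_M}}|\hat J-J|\le\epsilon'_M\quad\text{on }E_M. \tag{6}
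$$

**Algorithm 1.**

1. Compute $\hat m_M$.
2. For $k=1,\dots,M$, compute
$$
p_{k,M}=\min_{\theta\in\Theta,\;V\in\mathcal V_{d_M}}\Big[\hat J(\theta,V)-\min_{X\times A}\psi^k_{\theta,V}\Big].
$$
3. Let $\hat k$ be the largest $k$ with $p_{k,M}\le1/k$, or $1$ if there is none.
4. Return a measurably chosen minimizer $(\hat\theta_M,\hat V_M)$ for $k=\hat k$.

Each problem in Step 2 has finitely many variables and is convex if $\Theta$ is convex.

## 4. Consistency analysis

### 4.1 Piecewise Feller kernels

The value function can be discontinuous. The next lemma shows that continuous functions nevertheless suffice in each relaxed problem.

**Lemma 4.1.** Under Assumption 3.2, for every instance and every $k$,

$$
\inf\Big\{J(\bar\theta,V)-\min_{X\times A}\psi^k_{\bar\theta,V}\;:\;V\in C(X),\ \|V\|_\infty\le\beta\Big\}\le0 .
$$

*Proof.* For $\lambda\in\mathcal P(X\times A)$, put $\Phi(V,\lambda)=J(\bar\theta,V)-\langle\psi^k_{\bar\theta,V},\lambda\rangle$. This function is affine in each argument, continuous in $V$, and usc in $\lambda$. Both domains are convex and the second is compact. Sion's minimax theorem [14] therefore shows that the infimum in the statement equals $\sup_\lambda\inf_V\Phi$.

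Fix $\lambda$. Choose continuous $V_n$, bounded by $\beta$, that converge to $V_{\bar\theta}$ in $L^1(\sigma+\sigma'+\lambda^x+Q\lambda)$. By (5),

$$
\Phi(V_n,\lambda)\le\langle\psi_{\bar\theta,V_n},\mu^N-\lambda\rangle\longrightarrow\langle\psi_{\bar\theta,V_{\bar\theta}},\mu^N-\lambda\rangle .
$$

The limit is at most $0$, because $\psi_{\bar\theta,V_{\bar\theta}}$ is nonnegative and vanishes $\mu^N$-almost everywhere. ∎

**Theorem 4.2.** Under Assumption 3.2, Algorithm 1 satisfies $R(\hat\theta_M)\to0$ almost surely in every instance. If $Q$ is weak Feller and $Q_k=Q$, the algorithm is also uniformly consistent.

*Proof.* Fix an outcome for which $E_M$ eventually holds. The union of the sets $\mathcal V_d$ is dense in the $\beta$-ball of $C(X)$. Hence Lemma 4.1 and (6) give $\limsup_Mp_{k,M}\le0$ for each fixed $k$, and so $\hat k\to\infty$. Put

$$
h_M=\psi_{\hat\theta_M,\hat V_M}-\min\psi^{\hat k}_{\hat\theta_M,\hat V_M}+2\beta e_{\hat k}.
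$$

By (5), $0\le h_M\le6\beta$. By (6) and dominated convergence, for large $M$,

$$
\langle h_M,\mu^N\rangle\le1/\hat k+\epsilon'_M+2\beta\langle e_{\hat k},\mu^N\rangle\longrightarrow0 .
$$

Since $\mu_\Sigma\ll\mu^N$ and the $h_M$ are uniformly bounded, also $\langle h_M,\mu_\Sigma\rangle\to0$.

Let $\lambda$ be the occupation measure of any policy started from $\mu_{\rm init}$. It has the same mass as $\mu_\Sigma$, so (1) gives

$$
\langle\ell_{\hat\theta_M},\mu_\Sigma-\lambda\rangle=\langle h_M-2\beta e_{\hat k},\mu_\Sigma-\lambda\rangle\le\langle h_M,\mu_\Sigma\rangle+2\beta\langle e_{\hat k},\lambda\rangle\longrightarrow0 .
$$

Thus $R$ vanishes at every limit point of $(\hat\theta_M)$. The first claim follows by compactness of $\Theta$.

In the weak Feller case, Step 2 does not depend on $k$. Comparing its minimizer with $(\bar\theta,V)$ gives, on $E_M$,

$$
L(\hat\theta_M)\le2\epsilon'_M+4\inf_{V\in\mathcal V_{d_M}}\|V-V_{\bar\theta}\|_\infty .
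$$

Value iteration now preserves continuity, and $\theta\mapsto V_\theta$ is Lipschitz. So $\{V_\theta:\theta\in\Theta\}$ is compact in $C(X)$, and the bound tends to $0$ uniformly. Outside $E_M$ we use $L\le4\beta$. ∎

### 4.2 General $\sigma$-Feller kernels

For a compact metric space $S$, let $\mathcal U(S)$ be the set of bounded functions $h$ such that $\{h>c\}$ is $F_\sigma$ for every real $c$. This class will replace the continuous functions.

**Lemma 4.3.** Every $h\in\mathcal U(S)$ is an increasing limit of usc functions with values in $[\inf h,\sup h]$. If the system is driven by a $\sigma$-Feller kernel, then $Q^*\mathcal U(X)\subset\mathcal U(X\times A)$, and $-V_\theta\in\mathcal U(X)$ for all $\theta$.

*Proof.* For rational $c\ge\inf h$, write $\{h>c\}=\bigcup_jF_{c,j}$ with $F_{c,j}$ closed. Consider the constant $\inf h$, together with the functions equal to $c$ on $F_{c,j}$ and to $\inf h$ elsewhere. They are usc and their supremum is $h$. Taking finite maxima proves the first claim.

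Conversely, $\mathcal U$ contains the bounded usc functions and is closed under bounded countable suprema. It is therefore closed under sums and nonnegative multiples. It is also closed under uniform limits, since $h=\sup_n(h_n-\|h_n-h\|_\infty)$.

An usc function $q$ with values in $[0,1]$ is the uniform limit of $n^{-1}\sum_{i=1}^n\mathbb I[q\ge i/n]$. By this and monotone convergence, a kernel preserves $\mathcal U$ once it maps indicators of closed sets into $\mathcal U$. Weak Feller kernels do so. The middle stage $(z,u)\mapsto(z,o)$ in Definition 2.4 does so by Definition 2.5. Hence $Q^*$ preserves $\mathcal U$.

Finally, the supremum over $a$ maps $\mathcal U(X\times A)$ into $\mathcal U(X)$, because projections of $\sigma$-compact sets are $\sigma$-compact. Value iteration reads $-V_{n+1}=\sup_a[-\ell_\theta+\alpha Q^*(-V_n)]$. Starting from $V_0=0$ and passing to the uniform limit gives $-V_\theta\in\mathcal U(X)$. ∎

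The next lemma shows that suboptimality is always witnessed by a closed condition on $m$. The difficulty is that $\mu_\Sigma$ depends on the unknown policy at unobserved times.

**Lemma 4.4.** Suppose the system is driven by a $\sigma$-Feller kernel. For each $\theta$ there are countably many usc functions $\rho_i:\mathcal M\to\mathbb R$ such that $R(\theta)=\sup_i\rho_i(m)$ in every instance.

*Proof.* By Lemma 4.3 and monotone convergence, the term $-\langle V_\theta,\mu_{\rm init}\rangle$ in (2) has such a representation. It remains to find one for $\langle\ell_\theta,\mu_\Sigma\rangle$.

**Part 1 (The family).** Let $w$ range over a countable dense subset of the $\beta$-ball of $C(X)$. By Lemma 4.3, $\psi_{\theta,w}\in\mathcal U(X\times A)$. Let $q$ range over a fixed sequence of usc functions that increases to $\psi_{\theta,w}$, with $|q|\le2\beta$. Let $T,n_1,\dots,n_T$ range over the positive integers, and put $n_0=\lceil1/\gamma\rceil$ and $n=n_0+\dots+n_T$. Define on $\mathcal M$

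$$
I=\inf_{h\in C(X),\,0\le h\le1}\langle hq,\mu^N\rangle,\qquad \kappa=\sum_{t<T}(n_t\sigma'-n_{t+1}\sigma)_+(X),
$$

$$
\rho=\langle w,\mu_{\rm init}\rangle+nI-\frac{2\beta}{1-\alpha}(\kappa+\alpha^T).
$$

The function $I$ is an infimum of usc functions. Each term of $\kappa$ is a supremum of continuous functions, obtained by testing against the same functions $h$. Hence $\rho$ is usc.

**Part 2 (Each $\rho$ is a lower bound).** Fix an instance. Let $P$ be its closed-loop state kernel, so that $P\sigma=\sigma'$. Write $\bar q(x)=\int q(x,a)\,\bar\pi(da\mid x)$. Then $I=-\langle\bar q_-,\sigma\rangle$.

We have $\mu_0^x\le n_0\sigma$. By induction, $\mu_t^x\le n_t\sigma+\zeta_t$ for $t\le T$, where

$$
\zeta_0=0,\qquad \zeta_{t+1}=P\zeta_t+(n_t\sigma'-n_{t+1}\sigma)_+ .
$$

Each $\zeta_t$ has mass at most $\kappa$. Therefore $\mu_\Sigma^x\le n\sigma+\zeta$ for a nonnegative measure $\zeta$ of mass at most $(\kappa+\alpha^T)/(1-\alpha)$. By (1),

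$$
\langle\ell_\theta,\mu_\Sigma\rangle-\langle w,\mu_{\rm init}\rangle\ge\langle q,\mu_\Sigma\rangle\ge-\langle\bar q_-,\mu_\Sigma^x\rangle\ge nI-2\beta\,\zeta(X).
$$

Thus $\rho(m)\le\langle\ell_\theta,\mu_\Sigma\rangle$.

**Part 3 (The bounds are tight).** Let $\varepsilon>0$, and choose $T$ with $\alpha^T<\varepsilon$. Assumption 2.1 gives $\sigma'\ll\sigma$, so we can choose $n_1,\dots,n_T$ in turn such that $\kappa<\varepsilon$.

Let $V^{\bar\pi}$ be the cost-to-go of $\bar\pi$ under $\ell_\theta$. It is bounded by $\beta$, and $\langle V^{\bar\pi},\mu_{\rm init}\rangle=\langle\ell_\theta,\mu_\Sigma\rangle$. Moreover, the $\bar\pi$-average of $\psi_{\theta,V^{\bar\pi}}$ is zero at every state. Choose $w$ within $\varepsilon/n$ of $V^{\bar\pi}$ in $L^1(\mu_{\rm init}+\sigma+\sigma')$. Then choose $q$ with $\langle\psi_{\theta,w}-q,\mu^N\rangle<\varepsilon/n$. It follows that $nI\ge-2\varepsilon$, and hence

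$$
\rho(m)\ge\langle\ell_\theta,\mu_\Sigma\rangle-3\varepsilon-\frac{4\beta\varepsilon}{1-\alpha}. \qquad ∎
$$

This one-sided information is enough to eliminate all wrong parameters.

**Theorem 4.5.** Every system driven by a $\sigma$-Feller kernel admits, for every known $\nu$, an estimator such that $R(\hat\theta_M)\to0$ almost surely in every instance.

*Proof.* Let $\Lambda>0$ be a Lipschitz constant of $R$ that is valid for all instances. Let $\theta'$ range over a countable dense subset of $\Theta$, let $\rho$ range over its functions from Lemma 4.4, and let $s$ range over the positive rationals. Enumerate the pairs

$$
B=\{\theta\in\Theta:\|\theta-\theta'\|<s\},\qquad C=\{\rho\ge\Lambda s\}\subset\mathcal M
$$

as $(B_j,C_j)_{j\ge1}$. Each $C_j$ is closed. In a given instance, call $j$ *valid* if $m\in C_j$.

If $j$ is valid, then $R>0$ on $B_j$. Conversely, suppose $R(\theta)>0$. Choose $s<R(\theta)/(3\Lambda)$ and $\theta'$ with $\|\theta-\theta'\|<s$. Then $R(\theta')>2\Lambda s$, so $\theta$ lies in a valid ball. The valid balls therefore cover exactly the set $\{R>0\}$.

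Flag $j$ if $\operatorname{dist}(\hat m_M,C_j)\le\epsilon_M$. Let $\hat k$ be the largest $k\in\{0,\dots,M\}$ such that the flagged balls with $j\le k$ do not cover $\Theta$. Return a point outside these balls, chosen as a function of the finitely many flags.

Suppose $E_M$ eventually holds. Since $C_j$ is closed, each fixed $j$ is eventually flagged if and only if it is valid. No valid ball contains $\bar\theta$, so $\hat k\to\infty$. For each $\varepsilon>0$, finitely many valid balls cover the compact set $\{R\ge\varepsilon\}$, and $\hat\theta_M$ eventually avoids them all. ∎

## 5. Examples and lower bounds

In this section $\nu$ is any law with a Lebesgue density, for instance a Gaussian of arbitrarily small variance. The noises are independent of each other and of the trajectory. We take $A=[0,1]$ and $\theta=(1,\vartheta)$ with $\vartheta\in[-1,1]$, so only one weight is unknown.

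### 5.1 A common construction

Let $b:[0,1]\to\mathbb R$ be bounded and Borel. Let $\xi=(c,\tau,\delta)$ range over $\Xi=[0,1]\times[-1,1]\times[0,1]$, and put

$$
D_\vartheta(\xi)=(\vartheta-\tau)\,b(c)-\delta .
$$

This will be the net cost of an option that the expert declines. We say that a system *hides $b$* if:

- $X$ is the product of $\Xi$ with a box containing $0$;
- each state $(\xi,0)$ is fixed under $a=0$, at zero cost;
- $(1-\alpha)V_\theta(\xi,0)=-C_0\,(D_\vartheta(\xi))_-$ for a constant $C_0\ge1/2$.

Let $\zeta$ be a law on $\Xi$ under which $D_{\bar\vartheta}\ge0$ almost surely. Starting from $(\xi,0)$ with $\xi\sim\zeta$, the policy $a\equiv0$ is then optimal for $\bar\vartheta$. We call this an *idle instance*. Its laws $\mu_t$ do not depend on $t$, so Assumption 2.1 holds. By (4),

$$
L(\theta)\ge\tfrac12\int(D_\vartheta)_-\,d\zeta. \tag{7}
$$

**Lemma 5.1.** Suppose that a system hides $b$, and fix any estimator.

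(i) Suppose $b(0)=1$ and $b=-1$ on $(0,1]$. For every positive sequence $\varrho_M\to0$, there is an instance in which $\mathbb P(L(\hat\theta_M)>\varrho_M)\ge2/5$ for infinitely many $M$.

(ii) Suppose that, relative to some nonempty closed $C\subset[0,1]$, the set $\{b\ge1\}$ is nonmeagre and the set $\{b\le-1\}$ is dense. Then there is an instance in which $\mathbb P(L(\hat\theta_M)\ge1/4)\ge1/2$ for infinitely many $M$.

*Proof.* Translation is continuous in $L^1$. Hence the law of an observed idle trajectory is continuous in $\xi$ in total variation.

**Part (i).** Start with $M_0=1$, $I_0=[-1,1]$, and the point mass $\zeta_0$ at $\xi_0=(0,-1,0)$. Note that $D_\vartheta(\xi_0)\ge0$ for every $\vartheta$.

At step $j\ge1$, let $\tau_j$ be the midpoint of $I_{j-1}$, and set $\delta_j=3^{-j}$ and $w_j=2^{-j}/(20M_{j-1})$. The interval $I_{j-1}$ has length $6\delta_j$. Choose $M_j>M_{j-1}$ with $\varrho_{M_j}<w_j\delta_j/2$.

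Form two laws from $\zeta_{j-1}$ by moving mass $w_j$ from $\xi_0$ to

$$
\xi_j^+=(0,\tau_j,\delta_j)\qquad\text{or}\qquad\xi_j^-=(c_j,\tau_j,\delta_j).
$$

Take $c_j>0$ so small that the resulting laws $\mathbb P^\pm$ of $M_j$ observed idle trajectories are within $1/10$ in total variation. Then

$$
\mathbb P^+(\hat\vartheta_{M_j}\le\tau_j)+\mathbb P^-(\hat\vartheta_{M_j}>\tau_j)\ge9/10 .
$$

Select a sign whose term is at least $9/20$, and let $\zeta_j$ be the corresponding law. Let $I_j$ be the closed right third of $I_{j-1}$ if the sign is $+$, and the closed left third otherwise. At the selected atom, $D_\vartheta\ge0$ for all $\vartheta\in I_j$. On the selected event, $D_{\hat\vartheta_{M_j}}\le-\delta_j$ at that atom.

Let $\bar\vartheta$ be the common point of the intervals $I_j$, and let $\zeta=\lim_j\zeta_j$. These define an idle instance. The laws $\zeta$ and $\zeta_j$ differ by at most $\sum_{i>j}w_i\le1/(20M_j)$ in total variation. So the selected event at step $j$ has probability at least $9/20-1/20=2/5$ under $\zeta$. On that event, (7) gives $L(\hat\theta_{M_j})\ge w_j\delta_j/2>\varrho_{M_j}$.

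**Part (ii).** Use the point mass at $\xi=(c,0,1/2)$. This gives an idle instance with $\bar\vartheta=1$ if $b(c)\ge1$, and with $\bar\vartheta=-1$ if $b(c)\le-1$. By (7), $L\ge1/4$ on $\{\hat\vartheta_M<0\}$ in the first case, and on $\{\hat\vartheta_M\ge0\}$ in the second.

The functions $f_M(c)=\mathbb P_c(\hat\vartheta_M\ge0)$ are continuous. If some $c$ with $b(c)\ge1$ has $f_M(c)<1/2$ infinitely often, we are done. Otherwise the closed sets

$$
C_n=\{c\in C:f_M(c)\ge1/2\text{ for all }M\ge n\}
$$

cover a nonmeagre subset of $C$. One of them then has nonempty interior in $C$, so it contains a point with $b(c)\le-1$. This point gives the required instance. ∎

### 5.2 Deterministic examples

For a Borel function $g_0:[0,1]\to[0,1]$, consider the state $(\xi,p,s,r)\in\Xi\times[-1,1]^3$ and the system

$$
\begin{gathered}
\xi^+=\xi,\qquad p^+=a,\qquad s^+=a\,g_0(c),\qquad r^+=p\,(1-2\,\mathbb I[s>0]),\\
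\ell_\theta=(\vartheta-\tau)\,r/\alpha^2-\delta a .
\end{gathered}\tag{8}
$$

**Proposition 5.2.**

(i) If $g_0(c)=c$, then (8) is polynomial apart from one switch, and the conclusion of Lemma 5.1(i) holds. Moreover, in one instance, minimizing the exact residual $J$ over $\theta\in\Theta$ and continuous $V$ with $\psi_{\theta,V}\ge0$ selects a cost for which the expert is not optimal.

(ii) Let $g_0$ be Thomae's function, equal to $1/n$ at reduced fractions with denominator $n$ and to $0$ at irrationals. Then the dynamics are continuous almost everywhere, and no estimator is consistent.

*Proof.* Put $b=1-2\,\mathbb I[g_0>0]$. Starting from $(\xi,0)$, we have $r_0=r_1=0$ and $r_{t+2}=a_tb(c)$. The total cost is $D_\vartheta(\xi)\sum_t\alpha^ta_t$, so the system hides $b$ with $C_0=1$. Thomae's function is continuous at the irrationals, and it gives $b=1$ there and $b=-1$ at the rationals. Both lower bounds now follow from Lemma 5.1.

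For the remaining claim in (i), take the idle instance at $\xi=(0,0,1/2)$. The expert is optimal exactly for $\vartheta\ge1/2$. By (1), any feasible $V$ satisfies $V\le V_\theta$. If $V$ is continuous, we can use this bound both at $c=0$ and as $c\downarrow0$, which gives

$$
J(\theta,V)=-(1-\alpha)V(\xi,0)\ge\tfrac12+|\vartheta| .
$$

For $\vartheta=0$, the continuous function $V=-(\delta+|\tau|/\alpha^2)/(1-\alpha)$ is feasible and attains $1/2$. So the unique minimizing weight is $\vartheta=0$. ∎

**Remark 5.3 (The residual need not be estimable).** Theorem 4.2 cannot be proved by estimating $L$ consistently and minimizing the estimate. Enumerate the rationals in $[0,1]$ as $(c_n)_{n\ge2}$, and let $S=\{(c_n,1/n):n\ge2\}$. On $X=[0,1]^2$, consider

$$
c^+=c,\qquad r^+=\mathbb I[(c,a)\in S],\qquad \ell_\theta=a-\vartheta r/\alpha .
$$

The dynamics are piecewise continuous, because $S$ is closed in $\{a>0\}$. Idling from $(c,0)$ is optimal for $\bar\vartheta=0$. At $\vartheta=1$, the residual $L$ equals $1-1/n$ if $c=c_n$, and it equals $0$ if $c$ is irrational. By the argument of Lemma 5.1(ii), no statistic converges in probability to this number for all $c$. One can thus learn a cost that explains the expert while being unable to test consistently whether a given cost does.

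### 5.3 Arbitrary kernels

Any discontinuity of $G$ can play the role of the switch in (8).

**Lemma 5.4.** Suppose $G$ is not weak Feller. Let $Z$ be a compact metric space, let $F\subset Z\times O$ be closed and nonempty, and put $H(z,u)=G(F_z\mid u)$. Let $K$ be a weak Feller kernel from $[0,1]$ to $Z\times U$, and let $b_0,b_1\in\mathbb R$. Then some system driven by $G$, with polynomial features and a box in $\mathbb R^6$ as state space, hides $b=b_0+b_1K^*H$.

*Proof.* **Part 1 (A switch in expectation).** There are $u_n\to u_\infty$ and $\Gamma\in C(O)$ such that $G^*\Gamma(u_n)$ does not converge to $G^*\Gamma(u_\infty)$. After passing to a subsequence and changing $\Gamma$ affinely, we may assume $G^*\Gamma(u_\infty)=1$ and $G^*\Gamma(u_n)\to0$.

For $s\in[0,1]$, let $K'(\cdot\mid s)$ be the point mass at $u_n$ when $s=1/n$, and at $u_\infty$ when $s=0$. Between consecutive points $1/n$, interpolate the measures affinely. Then $K'$ is weak Feller, and

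$$
K'^*G^*\Gamma(s)=\mathbb I[s=0]+\phi(s) \tag{9}
$$

for some $\phi\in C[0,1]$.

**Part 2 (The system).** The state is $(\xi,p,s,r)$, where $p,s\in[0,1]$ and $r$ lies in a sufficiently large compact interval. The component $\xi$ never changes. The other components follow one of three branches.

- *Probe,* with probability $(1-p)a$. Draw $(z,u)\sim K(\cdot\mid c)$ and $o\sim G(\cdot\mid u)$. Move to $\big(1,\ \min\{1,\operatorname{dist}((z,o),F)\},\ 0\big)$.
- *Read,* with probability $p$. Draw $u\sim K'(\cdot\mid s)$ and $o\sim G(\cdot\mid u)$. Move to $\big(0,\ 0,\ b_0+b_1(\Gamma(o)-\phi(s))\big)$.
- *Rest,* otherwise. Draw $o\sim G(\cdot\mid u_\infty)$, ignore it, and move to $(0,0,0)$.

The branch probabilities are continuous. The system is therefore driven by $G$, with the current state, the branch and $z$ as side variable (with $z$ fixed arbitrarily outside probes). Take

$$
\ell_\theta=(\vartheta-\tau)\,r/\alpha^2-\delta(1-p)a .
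$$

**Part 3 (The value).** Start from $(\xi,0)$ under any policy, and let $P_t$ be the probability of a probe at time $t$. A read occurs exactly after a probe, and a probe sets $s=0$ with probability $K^*H(c)$. By (9), $\mathbb Er_{t+2}=b(c)P_t$, while $r_0=r_1=0$. The expected total cost is thus $D_\vartheta(\xi)\sum_t\alpha^tP_t$.

Since $P_t+P_{t+1}\le1$, the sum lies in $[0,1/(1-\alpha^2)]$. The policies $a\equiv0$ and $a\equiv1$ attain the two endpoints. Hence the system hides $b$ with $C_0=1/(1+\alpha)$. ∎

We can now answer Problem 2.7.

**Theorem 5.5.** Let $G$ be a Borel kernel between compact metric spaces, let $\alpha\in(0,1)$ and $N\ge1$, and consider instances satisfying Assumptions 2.1 and 2.2.

(a) If $G$ is weak Feller, every system driven by $G$ admits a uniformly consistent estimator.

(b) If $G$ is not weak Feller, some system driven by $G$ admits no rate. For every estimator and every positive sequence $\varrho_M\to0$, there is an instance in which $\mathbb P(L(\hat\theta_M)>\varrho_M)\ge2/5$ infinitely often. In particular, no estimator is uniformly consistent.

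(c) If $G$ is $\sigma$-Feller, every system driven by $G$ admits an estimator with $R(\hat\theta_M)\to0$ almost surely in every instance.

(d) If $G$ is not $\sigma$-Feller, some system driven by $G$ admits no consistent estimator. For every estimator, there is an instance in which $\mathbb P(L(\hat\theta_M)\ge1/4)\ge1/2$ infinitely often.

Parts (a) and (c) hold for every known $\nu$. Parts (b) and (d) hold for every $\nu$ with a density, on systems with six state coordinates, a scalar action, polynomial features and one unknown weight.

*Proof.* If $G$ is weak Feller, so is $Q$, and (a) follows from Theorem 4.2. Part (c) is Theorem 4.5.

For (b), apply Lemma 5.4 with $Z=[0,1]$ and $F=\{0\}\times O$, and let $K(\cdot\mid c)$ be the point mass at $(c,u_0)$ for a fixed $u_0\in U$. With $b_0=-1$ and $b_1=2$, we get $b(c)=2\,\mathbb I[c=0]-1$, and Lemma 5.1(i) applies. The last sentence of (b) follows from Markov's inequality.

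For (d), note that $G$ is not weak Feller. Choose $Z$, $F$ and $h_0$ such that the Borel set $B=\{H>h_0\}$ is not $F_\sigma$. We use Hurewicz's theorem [15, Thm. 21.18]: if an analytic subset $B$ of a Polish space is not $F_\sigma$, then the space contains a Cantor set $C'$ such that $C'\setminus B$ is countable and dense in $C'$.

The set $B$ is then comeagre in $C'$. Hence $\{H\ge h_0+2/n\}$ is nonmeagre in $C'$ for some positive integer $n$. Let $\iota$ be a homeomorphism from the middle-thirds Cantor set $C$ onto $C'$. Let $K(\cdot\mid c)$ be the point mass at $\iota(c)$ for $c\in C$, and interpolate the measures affinely on each gap of $C$. This kernel is weak Feller.

The function $b=n(K^*H-h_0)-1$ is at least $1$ on a nonmeagre subset of $C$ and at most $-1$ on a dense subset of $C$. Lemmas 5.4 and 5.1(ii) complete the proof. ∎

## 6. Conclusion

For the class of systems driven by a given kernel, the weak Feller assumption of [1] is the exact condition for uniform consistency under noise with a density. For consistency alone it can be relaxed to the $\sigma$-Feller property, and no further. For deterministic components this boundary is piecewise continuity, and Algorithm 1 attains it.

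The necessity statements concern classes of systems and use unknown atomic initial laws. They do not exclude rates for a particular discontinuous system, or under additional knowledge of the initial law. The estimator for general $\sigma$-Feller kernels is an existence construction, and we make no claim about the running time of either estimator.

## References

[1] Z. Wang, A. Ringh, H. Zhang, Consistent inverse optimal control for infinite time-horizon discounted nonlinear systems under noisy observations, arXiv:2602.07874 (2026).

[2] Z. Wang, H. Zhang, A. Ringh, Consistent inverse optimal control for discrete-time nonlinear stochastic systems, arXiv:2511.22579 (2025).

[3] E. Pauwels, D. Henrion, J.-B. Lasserre, Linear conic optimization for inverse optimal control, SIAM J. Control Optim. 54 (2016).

[4] A. Kamoutsi, P. Schmitt-Förster, T. Sutter, V. Cevher, J. Lygeros, Randomized algorithms and PAC bounds for inverse reinforcement learning in continuous spaces, arXiv:2405.15509 (2024).

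[5] A. Schlaginhaufen, M. Kamgarpour, Fast rates for inverse reinforcement learning, arXiv:2605.14599 (2026).

[6] P. Zhao, S. Mohan, R. Vasudevan, Optimal control for nonlinear hybrid systems via convex relaxations, arXiv:1702.04310 (2017).

[7] L. Le Cam, L. Schwartz, A necessary and sufficient condition for the existence of consistent estimates, Ann. Math. Statist. 31 (1960).

[8] T. M. Cover, On determining the irrationality of the mean of a random variable, Ann. Statist. 1 (1973).

[9] A. Dembo, Y. Peres, A topological criterion for hypothesis testing, Ann. Statist. 22 (1994).

[10] P. Boeken, E. Skapinakis, K. Genin, J. M. Mooij, Topological criteria for hypothesis testing with finite-precision measurements, arXiv:2601.13946 (2026).

[11] L. Devroye, Any discrimination rule can have an arbitrarily bad probability of error for finite sample size, IEEE Trans. Pattern Anal. Mach. Intell. 4 (1982).

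[12] J. E. Jayne, C. A. Rogers, First level Borel functions and isomorphisms, J. Math. Pures Appl. 61 (1982).

[13] D. P. Bertsekas, S. E. Shreve, Stochastic Optimal Control: The Discrete-Time Case, Athena Scientific, 1996.

[14] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958).

[15] A. S. Kechris, Classical Descriptive Set Theory, Springer, 1995.
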